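# Sharp constants in MCMC calculus: the deterministic scan Gibbs sampler under a change of target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio and Johansen compare Markov kernels with different invariant distributions by means of mean value inequalities. We determine how far such comparisons can be taken for the deterministic scan Gibbs sampler with $K\ge2$ stages. Suppose that the log-densities of two targets differ by at most $\varepsilon\le1$ everywhere. From a common $M$-warm start, $M\ge2$, the largest total variation distance that the two samplers can reach within $k$ sweeps is of order $\min\{1,\varepsilon\sqrt{Kk},\varepsilon K\sqrt{\log M}\}$. The largest possible ratio of their $L^2$ relaxation times is of order $1+\varepsilon^2K^2$. The upper bounds need no further assumption on the targets. The lower bounds come from explicit positive targets on finite spaces, and the second example also changes the mixing time and an asymptotic variance by a factor of at least this order. In the worst case, preserving the order of the relaxation time therefore requires accuracy $O(1/K)$, whereas any bounded error suffices for the random scan.

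## 1 Introduction

Let $\mu$ be a probability distribution on a product $\mathsf X=\mathsf X_1\times\dots\times\mathsf X_K$ of Polish spaces. A sweep of the deterministic scan Gibbs sampler redraws the coordinates $1,\dots,K$ in turn from their conditional distributions under $\mu$. We write $P_\mu$ for the resulting Markov kernel and $P_\mu^k(\rho,\cdot)$ for the law after $k$ sweeps from an initial distribution $\rho$. We call $\rho$ *$M$-warm* if $\rho\le M\mu$, and we use the norm $\|\chi\|_{\rm tv}=\sup_{|f|\le1}|\chi(f)|$.

The target is often replaced by an approximation $\nu$, either to run the algorithm or to analyse it. One then wants to know whether $P_\nu$ behaves like $P_\mu$. Caprio and Johansen [4] approach this question by differentiating a kernel with respect to its invariant distribution. For two stages, their mean value inequality yields bounds of the type
$$\|P_\mu(\rho,\cdot)-P_\nu(\rho,\cdot)\|_{\rm tv}\le 2MK\|\mu-\nu\|_{\rm tv},\qquad\rho\le M\mu,\tag{1}$$
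which Ascolani and Zanella proved for every $K$ [1, Proposition 2.2]. The authors of [4] suggest extending their calculus to more stages and to iterated kernels. Our aim is to find the best estimates that such an extension can give.

Iterating (1) gives the constant $2MKk$, and this is optimal up to a numerical factor (Section 2.1). The picture changes if the approximation is measured by
$$D(\mu,\nu):=\operatorname{ess\,sup}\left|\log\frac{d\nu}{d\mu}\right|,$$
with $D=\infty$ unless the two measures are equivalent. For $D(\mu,\nu)\le\varepsilon\le1$ and $\rho\le M\mu$, we bound the derivative of the iterated kernel (Section 2.2) and obtain
$$\|P^k_\mu(\rho,\cdot)-P^k_\nu(\rho,\cdot)\|_{\rm tv}\le\varepsilon\min\Big\{\sqrt{Kk},\;270K\sqrt{9+\log M}\Big\}.$$
No ergodicity is assumed. An example shows that, as a bound on the first $k$ sweeps and after truncation at a constant, this has the right order in $\varepsilon$, $K$, $k$ and $M\ge2$ simultaneously (Theorem 1).

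In Section 3 we turn to efficiency. For the random scan, the argument of Holley and Stroock [11] shows that the spectral gap changes by a factor of at most $e^{2\varepsilon}$, whatever the value of $K$. For the $L^2$ relaxation time $T$ of the deterministic scan and $\varepsilon\le1$, we prove that
$$\sup\left\{\frac{T(\nu)}{T(\mu)}:\ D(\mu,\nu)\le\varepsilon,\ T(\mu)<\infty\right\}\asymp1+\varepsilon^2K^2$$
(Theorem 2). For instance, a relative error of $K^{-1/2}$ in the density can slow the sampler by a factor of order $K$. Both lower bounds come from one construction. Section 4 relates the results to earlier work, and the two longer proofs are in the appendices.

## 2 Mean value inequalities for the Gibbs family

### 2.1 The Gibbs family

Throughout, $K\ge2$. Let $\Pi_j$ be conditional expectation under $\mu$ given all coordinates except the $j$th, so that $P=P_\mu=\Pi_1\cdots\Pi_K$. For a function $g$, put
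$$g^{(0)}=g,\qquad g^{(j)}=\Pi_jg^{(j-1)},\qquad\Delta_jg=(I-\Pi_j)\Pi_{j+1}\cdots\Pi_Kg.$$
Then $g^{(K)}=P^*g$, where $P^*$ is the adjoint in $L^2(\mu)$, and $\sum_j\Delta_jg=g-Pg$. We will repeatedly use that $\Delta_jg$ is orthogonal to all functions that do not depend on $x_j$.

We first settle the case in which the targets are close only in total variation.

**Proposition 1.** *Let $k\ge1$ and $M\ge2$. Let $C$ be the least constant such that*
$$\|P^k_\mu(\rho,\cdot)-P^k_\nu(\rho,\cdot)\|_{\rm tv}\le C\|\mu-\nu\|_{\rm tv}$$
*for all targets with $K$ coordinates and all $\rho\le M\mu$. Then $M\lfloor K/2\rfloor k\le C\le2MKk$.*

*Proof.* The upper bound follows from (1) by telescoping, since $P_\mu$ preserves warmness.

For the lower bound we may assume that $K=2r$, adding a one-point factor if $K$ is odd. We reweight the pyramid example of [16]. Let $e_1,\dots,e_K$ be the unit vectors in $\{0,1\}^K$. Let $\mu$ spread mass $1/M$ evenly over those with odd index, and the remaining mass evenly over those with even index. Let $\rho$ be uniform on the odd ones, and put $\nu=(1-t)\mu+t\delta_0$.

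The chain $P_\mu$ never moves. Under $P_\nu$, with $j$ odd, update $j$ takes $e_j$ to $0$ with probability $Mrt+O(t^2)$. Update $j+1$ then takes $0$ to $e_{j+1}$ with probability $1-O(t)$. After $k$ sweeps the even vectors therefore carry mass $Mrkt+O(t^2)$. Since $\|\mu-\nu\|_{\rm tv}=2t$, letting $t\to0$ gives $C\ge Mrk$. ∎

### 2.2 The derivative of the iterated kernel

Fix $k\ge1$, a function $f$ with $|f|\le1$, and $\rho=u\mu$ with $u\le M$. Write
$$u_\ell=(P^*)^\ell u,\qquad F_\ell=P^{k-\ell}f,\qquad\Delta_{\ell,j}=\Delta_jF_{\ell+1}.$$
For bounded $h$, let $\mu_t\propto e^{th}\mu$. The conditional expectations of $\mu_t$ are $g\mapsto\Pi_j(e^{th}g)/\Pi_j(e^{th})$. They are continuously differentiable in $t$ as operators on $L^\infty(\mu)$, with derivative $g\mapsto\Pi_j(h(I-\Pi_j)g)$ at $t=0$. The product rule gives
$$\frac{d}{dt}P^k_{\mu_t}(\rho,f)\Big|_{t=0}=\mu(hW),\qquad W:=\sum_{\ell=0}^{k-1}\sum_{j=1}^Ku_\ell^{(j)}\Delta_{\ell,j}.\tag{2}$$
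In the terminology of [4], $W$ is the density of the derivative $\partial_\pi P^k_\mu(\rho,f)$.

**Proposition 2.** *We have $\mu(|W|)\le\min\{\sqrt{Kk},\,270K\sqrt{8+\log M}\}$.*

*Proof.* See Appendix A. ∎

The second bound comes from cancellation. The sum defining $W$ would telescope if the densities $u_\ell^{(j)}$ were all equal. Any change in these densities uses up entropy, of which there is at most $\log M$.

### 2.3 A sharp mean value inequality

**Theorem 1.** *Let $K\ge2$, $k\ge1$, $M\ge2$ and $0<\varepsilon\le1$.*

*(a) If $D(\mu,\nu)\le\varepsilon$ and $\rho\le M\mu$, then*
$$\|P^k_\mu(\rho,\cdot)-P^k_\nu(\rho,\cdot)\|_{\rm tv}\le\varepsilon\min\Big\{\sqrt{Kk},\;270K\sqrt{9+\log M}\Big\}.$$

*(b) There are strictly positive distributions $\mu,\nu,\rho$ on a product of $K$ finite sets that satisfy these hypotheses and*
$$\max_{l\le k}\|P^l_\mu(\rho,\cdot)-P^l_\nu(\rho,\cdot)\|_{\rm tv}\ge c\min\Big\{1,\;\varepsilon\sqrt{Kk},\;\varepsilon K\sqrt{\log M}\Big\},$$
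*where $c>0$ is a universal constant.*

*Proof of (a).* Take $h=\log(d\nu/d\mu)$. For $0\le t\le1$, Jensen's inequality gives $\mu(e^{th})\le1$, and so $\rho\le eM\mu_t$. Apply (2) and Proposition 2 at each $\mu_t$, and integrate over $t$. ∎

The following construction is the source of both of our main lower bounds.

**Example 1 (Two coupled walks).** Let $r=\lceil K/8\rceil$. For $1\le j\le K$, put
$$d_j=\min(j-1,\,K+1-j),\qquad b_j=\begin{cases}-1,&1\le j\le r,\\+1,&\lfloor K/2\rfloor+2-r\le j\le\lfloor K/2\rfloor+1,\\0,&\text{otherwise.}\end{cases}$$
Since $\lfloor K/2\rfloor+2-2r\ge(K-1)/4\ge K/8$, the two ranges are disjoint and
$$d_j-d_i\ge K/8\quad\text{whenever }b_j=1\text{ and }b_i=-1.\tag{3}$$
Put $c_j=-\sum_{i<j}b_i$, and extend the three sequences with period $K$. Then $|d_j-d_{j+1}|\le1$ and $c_j-c_{j+1}=b_j$ for all $j$.

For $N_1,N_2\ge3$, let the $j$th coordinate be $x_j=(s_j,t_j)\in\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, and define
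$$v=\sum_js_j,\qquad y=\sum_jd_js_j,\qquad w=\sum_jt_j,\qquad z=\sum_jc_jt_j.$$
Because $d_1=c_1=0$ and $d_2=c_2=1$, the homomorphism $x\mapsto(v,y,w,z)$ is onto. In particular, its fibres have equal size. Given $\psi>0$, $|\chi|\le1$ and $0\le a\le1/2$, consider the target
$$\zeta_a(x)\propto\mathbf 1\{v=\pm1,\ w=\pm1\}\,\psi(y)\,\big(1+aw\chi(v,y)\big).$$
The normalizing constant does not depend on $a$, so $D(\zeta_0,\zeta_a)\le2a$. Under $\zeta_a$, the variable $z$ is uniform and independent of $(v,y,w)$, and $y$ has law proportional to $\psi$.

Update $j$ redraws $(v,w)$ while keeping $y-d_jv$ and $z-c_jw$ fixed. Let $v_i,y_i,w_i,z_i$ be the values after $i$ updates, and put $Y_i=y_i-d_{i+1}v_i$, so that $Y_0=y_0$. The sampler then has the following description.

- **(E1)** Given the past, $v_i=\pm1$ with probabilities proportional to $\psi(Y_{i-1}\pm d_i)$. Moreover, $y_i=Y_{i-1}+d_iv_i$ and $Y_i=Y_{i-1}+(d_i-d_{i+1})v_i$.
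- **(E2)** Given the initial state and the whole sequence $(v_i)$, the signs $w_i$, $i\ge1$, are independent with means $a\chi(v_i,y_i)$.
- **(E3)** If $K$ divides $n$, then $z_n=z_0+\sum_{i=1}^nb_iw_i$.

When $a=0$, the variable $z$ performs a symmetric random walk. We will choose $\psi$ and $\chi$ so that $\chi(v_i,y_i)$ is correlated with $b_i$. The biases of the $w_i$ then add up over a sweep and displace $z$ by order $aK$.

*Proof of Theorem 1(b).* Put
$$\lambda=\max\{1,\lfloor(\log M)/50\rfloor\},\qquad l=\min(k,K\lambda),\qquad n=Kl,\qquad R=22K\lambda.$$
In Example 1 take $N_1=4R+1$, $\psi(y)=e^{y/K}$ for $-2R\le y\le2R$, and $\chi(v,y)=v$. Take also
$$N_2=\lceil2\pi\sqrt n\rceil,\qquad\theta=\frac{2\pi}{N_2}\in\Big[\frac1{2\sqrt n},\frac1{\sqrt n}\Big],\qquad a=\min\Big\{\frac\varepsilon2,\frac1{20\sqrt n}\Big\}.$$
Let $\mu=\zeta_0$, $\nu=\zeta_a$ and $\rho\propto\mathbf 1\{|y|\le K\}(1+\cos\theta z)\,\mu$. Then
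$$\frac{d\rho}{d\mu}\le2\,\frac{4R+1}{2K+1}\,e^{1+2R/K}\le88\lambda e^{1+44\lambda}\le e^{50\lambda}.$$

*The accumulated bias.* Let $B=\sum_{i=1}^nb_iv_i$. We claim that $\mathbb EB\ge n/200$.

By (E1), we can couple $(v_i)$ with independent signs $v_i'$ of means $\tanh(d_i/K)$ so that they agree until $|Y_i|$ exceeds $R$. Let $Y_i'=Y_0+\sum_{m\le i}(d_m-d_{m+1})v_m'$. The function $G(d)=K\log\cosh(d/K)$ satisfies $G'(d)=\tanh(d/K)$ and $|G''|\le1/K$. Taylor's formula and $n\le K^2\lambda$ give
$$|\mathbb E(Y_i'-Y_0)|\le G(d_{i+1})+\frac n{2K}\le K\lambda,\qquad i\le n.$$
Since $|Y_0|\le K$, Kolmogorov's maximal inequality shows that the coupling fails by time $n$ with probability at most $n/(20K\lambda)^2\le1/400$.

On $[0,1/2]$ we have $\tanh'\ge3/4$, so (3) gives $\sum_{j=1}^Kb_j\tanh(d_j/K)\ge3r/32\ge K/100$. Hence $\mathbb EB\ge n/100-2n/400$, as claimed.

*The test function.* Let $f=\sin\theta z$, and write $\cos\theta+\mathrm ia\sin\theta=\varrho e^{\mathrm i\vartheta}$. Under $\rho$, the variable $z_0$ is independent of $y_0$ and $\mathbb Ee^{\mathrm i\theta z_0}=1/2$. By (E2) and (E3),
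$$P^l_\nu(\rho,f)=\tfrac12\varrho^{2rl}\,\mathbb E\sin(\vartheta B),\qquad P^l_\mu(\rho,f)=0.$$
Here $\varrho^{2rl}\ge\cos^n\theta\ge1/2$. Also $a\theta/2\le\vartheta\le2a\theta$, so $a\sqrt n/4\le\vartheta n\le1/10$. As $|B|\le n$,
$$\mathbb E\sin(\vartheta B)\ge\frac{\vartheta n}{200}-\frac{(\vartheta n)^3}6\ge\frac{\vartheta n}{300}.$$
The two laws are therefore at distance at least $a\sqrt n/4800$. This has the required order, because $\lambda\ge(\log M)/100$.

*Warmness and positivity.* If $M\ge e^{50}$, then $\rho$ is $M$-warm. Otherwise, replace it by the $2$-warm distribution $e^{-50}\rho+(1-e^{-50})\mu$. From $\mu$, both chains keep $z$ uniform, so the lower bound loses only the factor $e^{-50}$.

Finally, mix each of $\mu,\nu,\rho$ with the uniform distribution, using the same small weight. This preserves the hypotheses. As the weight tends to zero, the conditional distributions converge on the original support, and so do the laws after $l$ sweeps. ∎

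## 3 Application to the efficiency of approximate Gibbs samplers

We measure efficiency by the relaxation time
$$T(\mu)=\inf\Big\{k\ge1:\ \operatorname{Var}_\mu(P_\mu^kf)\le\tfrac14\operatorname{Var}_\mu(f)\text{ for all }f\in L^2(\mu)\Big\}.$$
For positive targets on finite spaces we also consider two other quantities. The mixing time $t_{\rm mix}(\mu)$ is the first $k$ with $\max_x\|P_\mu^k(x,\cdot)-\mu\|_{\rm tv}\le1/2$. The asymptotic variance of the average of $g$ over sweeps is denoted by $\sigma_\mu^2(g)$.

**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon\le1$.*

*(a) If $D(\mu,\nu)\le\varepsilon$, then $T(\nu)\le6\lceil1800\,\varepsilon^2K^2\rceil\,T(\mu)$.*

*(b) There are strictly positive distributions $\mu,\nu$ on a product of $K$ finite sets with $D(\mu,\nu)\le\varepsilon$, and an indicator function $g$ with $\mu(g)=\nu(g)$, such that*
$$\min\left\{\frac{T(\nu)}{T(\mu)},\ \frac{t_{\rm mix}(\nu)}{t_{\rm mix}(\mu)},\ \frac{\sigma^2_\nu(g)}{\sigma_\mu^2(g)}\right\}\ge c\,(1+\varepsilon^2K^2),$$
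*where $c>0$ is a universal constant.*

### 3.1 The upper bound

We prove a mean value inequality in $L^2$ that improves for slowly decaying functions. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

*Proof of Theorem 2(a).* For any target, Pythagoras' theorem and the Cauchy–Schwarz inequality give
$$\sum_j\|\Delta_jf\|^2=\|f\|^2-\|Pf\|^2,\qquad\sum_j\|g^{(j)}-g\|^2\le K^2\big(\|g\|^2-\|P^*g\|^2\big).\tag{4}$$
Since $\langle g,f-Pf\rangle=\sum_j\langle g-g^{(j)},\Delta_jf\rangle$, it follows that
$$|\langle g,f-Pf\rangle|\le K\big(\|g\|^2-\|P^*g\|^2\big)^{1/2}\big(\|f\|^2-\|Pf\|^2\big)^{1/2}.$$
Apply this to the pairs $((P^*)^\ell g,P^{m-\ell}f)$, $0\le\ell\le m$, and sum. The left sides all coincide, so
$$\|P^m(I-P)\|\le\frac K{m+1}.\tag{5}$$

Now form $g^{(j)}$ with $\mu$ and $\Delta_j^\nu f$ with $\nu$. We have $\Pi_j^\mu-\Pi_j^\nu=\Pi_j^\mu(I-\Pi_j^\nu)$ and $\nu(g^{(j)}\Delta_j^\nu f)=0$. Hence, with $h=\log(d\nu/d\mu)$,
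$$\langle g,(P_\mu-P_\nu)f\rangle_\mu=\sum_j\mu\big(g^{(j)}\Delta^\nu_jf\big)=\mu\Big((1-e^h)\Big[g\,(f-P_\nu f)+\sum_j(g^{(j)}-g)\Delta_j^\nu f\Big]\Big).$$
As $|1-e^h|\le2\varepsilon e^{h/2}$, (4) bounds the absolute value of this by
$$2\varepsilon\Big[\|g\|_\mu\|f-P_\nu f\|_\nu+K\big(\|g\|_\mu^2-\|P_\mu^*g\|_\mu^2\big)^{1/2}\big(\|f\|_\nu^2-\|P_\nu f\|_\nu^2\big)^{1/2}\Big].$$
Use this estimate in each term of $P_\mu^k-P_\nu^k=\sum_\ell P_\mu^\ell(P_\mu-P_\nu)P_\nu^{k-1-\ell}$. By Cauchy–Schwarz,
$$\|P_\mu^kf-P_\nu^kf\|_\mu\le2\varepsilon\Big[k\|f-P_\nu f\|_\nu+K\big(\|f\|_\nu^2-\|P_\nu^kf\|_\nu^2\big)^{1/2}\Big].\tag{6}$$

We may assume that $T(\mu)<\infty$. Put $k=3T(\mu)$ and $J=\lceil1800\varepsilon^2K^2\rceil$, and suppose that $T(\nu)>2Jk$. Then there is $f_0$ with $\nu(f_0)=0$, $\|f_0\|_\nu=1$ and $\|P_\nu^{2Jk}f_0\|_\nu>1/2$.

For some $i\in\{J,\dots,2J-1\}$, the function $f=P_\nu^{ik}f_0$ satisfies $\|f\|_\nu^2-\|P_\nu^kf\|_\nu^2\le1/J$. By (5), $k\|f-P_\nu f\|_\nu\le K/J$. The right side of (6) is thus at most $4\varepsilon K/\sqrt J$.

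Standard deviations under $\mu$ and $\nu$ differ by a factor of at most $\sqrt e$, and $P_\mu^k$ reduces those under $\mu$ by a factor of at least $8$. Therefore
$$\frac12<\operatorname{Var}_\nu(P_\nu^kf)^{1/2}\le\frac e8+\frac{4\sqrt e\,\varepsilon K}{\sqrt J}<\frac12,$$
a contradiction. ∎

### 3.2 The lower bound

Let $\zeta$ be a distribution on a finite product space $\mathsf X$, and let $E_+,E_-$ be disjoint subsets of its support. For the chain $(X_l)$ with kernel $P_\zeta$, put
$$\tau_\pm=\min\{l\ge1:X_l\in E_\pm\},\qquad\operatorname{cap}(\zeta)=\sum_{x\in E_+}\zeta(x)\,\mathbb P_x(\tau_-<\tau_+).$$
This capacity is the stationary rate of crossings from $E_+$ to $E_-$. We first make it sensitive to the target, and then build a sampler whose efficiency it determines.

**Example 2 (A persistent bias).** In Example 1, let $K$ be even, and take
$$N_1=K+1,\qquad\omega=\frac{2\pi}{N_1},\qquad\psi=1,\qquad\chi(v,y)=\cos\omega y.$$
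Let $N_2=N\ge8$ be a multiple of $4$. Let $E_+$ and $E_-$ consist of the points of the support with $0\le z<N/4$ and $N/2\le z<3N/4$, respectively.

From any state, $z$ can increase by $2$ in one sweep. So $E_+\cup E_-$ is accessible from the whole support, and the capacity is positive. In this example the displacement of order $aK$ per sweep has mean zero, but it keeps its sign for order $K$ sweeps.

**Lemma 1.** *There are universal constants $K_0$ and $c_0>0$ such that, in Example 2 with $K\ge K_0$ and $0<a\le1/2$,*
$$\operatorname{cap}(\zeta_a)\ge c_0\,a^2K^2\operatorname{cap}(\zeta_0)\quad\text{for all sufficiently large }N.$$

*Proof.* Start the chain from $\zeta_a$. By (E1), the $v_i$ with $i\ge1$ are independent fair signs, independent of the uniform variable $y_0$. The value of $y$ at the start of a sweep, together with the signs drawn during that sweep, forms a stationary finite Markov chain. It is irreducible and aperiodic because $N_1$ is odd, and it does not depend on $N$ or $z_0$.

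The sums $S_l=\sum_{i=1}^{Kl}b_iw_i$ are centred additive functionals of this chain. Hence $S_l/\sqrt l$ converges to a centred normal law with variance $\Sigma=\lim_l\operatorname{Var}(S_l)/l$. By (E2),
$$\operatorname{Var}(S_l)\ge a^2\operatorname{Var}\Big(\sum_{i=1}^{Kl}b_i\cos\omega y_i\Big).$$

For $1\le i<m$ we have
$$y_m-y_i=-d_{i+1}v_i+\sum_{i<j<m}(d_j-d_{j+1})v_j+d_mv_m,$$
and $|d_j-d_{j+1}|=1$ because $K$ is even. With $q=\cos\omega$, this gives
$$\mathbb E[\cos\omega y_i\cos\omega y_m]=\tfrac12\mathbb E\cos\omega(y_m-y_i)=\tfrac12\cos(\omega d_{i+1})\cos(\omega d_m)\,q^{m-i-1}.$$
Dropping the nonnegative diagonal terms and using periodicity,
$$\Sigma\ge\frac{a^2}{1-q^K}\sum_{i=1}^K\sum_{m=i+1}^{i+K}b_ib_m\cos(\omega d_{i+1})\cos(\omega d_m)\,q^{m-i-1}.$$
In this sum $q^{m-i-1}=1+O(1/K)$, and $1-q^K\sim2\pi^2/K$ as $K\to\infty$. Both $\sum_{j=1}^Kb_j\cos(\omega d_j)$ and $\sum_{j=1}^Kb_j\cos(\omega d_{j+1})$ are Riemann sums equal to
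$$-2K\int_0^{1/8}\cos(2\pi t)\,dt+O(1)=-\frac K{\sqrt2\,\pi}+O(1).$$
Consequently $\Sigma\ge a^2K^3/(8\pi^4)$ once $K\ge K_0$.

Take $l=\lceil N^2/\Sigma\rceil$ and let $N\to\infty$. By (E3) and the central limit theorem,
$$\mathbb P(X_0\in E_+,\,X_l\in E_-)\to p_0:=\mathbb P\big(U<\tfrac14,\ (U+Z)\bmod1\in[\tfrac12,\tfrac34)\big)>0,$$
where $U$ is uniform on $[0,1)$ and $Z$ is an independent standard normal variable. By considering the last visit to $E_+$ before the first visit to $E_-$, we see that the left side is at most $l\operatorname{cap}(\zeta_a)$. Thus $\operatorname{cap}(\zeta_a)\ge p_0\Sigma/(2N^2)$ for large $N$.

When $a=0$, the values of $z$ at the ends of sweeps form a symmetric random walk whose steps have variance $2r\le K$. For a reversible chain, the Dirichlet principle [3] bounds the capacity by $\frac12\mathbb E(F(X_1)-F(X_0))^2$, for any $F$ equal to $1$ on $E_+$ and $0$ on $E_-$. Applying it to this walk with a $(4/N)$-Lipschitz function gives $\operatorname{cap}(\zeta_0)\le8K/N^2$. The two estimates prove the lemma. ∎

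Next we add two coordinates $\alpha,\beta\in\{-1,0,1\}$, updated in that order at the end of each sweep. Define
$$A_\pm=\{\alpha=\beta=\pm1\}\cup\{x\in E_\pm,\ \alpha=\pm1,\ \beta=0\}.$$
Let $\upsilon_\pm$ be uniform on $A_\pm$, and let $\upsilon$ be uniform on $\mathsf X\times\{-1,0,1\}^2$. Regard $\zeta$ as a distribution on $\{\alpha=\beta=0\}$, and put
$$\zeta^\delta=\frac{\upsilon_++\upsilon_-+\delta\zeta+\delta^2\upsilon}{2+\delta+\delta^2}.$$
This target consists of two heavy sets joined by a light copy of $\zeta$.

**Lemma 2.** *Suppose that $E_+\cup E_-$ is accessible from every point of the support of $\zeta$, and that $\operatorname{cap}(\zeta)>0$. Let $g=\mathbf 1\{\alpha=1\}$. For all sufficiently small $\delta>0$, each of $T(\zeta^\delta)$, $t_{\rm mix}(\zeta^\delta)$ and $\sigma^2_{\zeta^\delta}(g)$ lies within universal constant factors of $1/(\delta\operatorname{cap}(\zeta))$.*

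*Proof.* See Appendix B. ∎

*Proof of Theorem 2(b).* If $\varepsilon K\le K_0+3$, take $\mu=\nu$ uniform on $\{0,1\}^K$ and $g=x_1$.

Otherwise, use Example 2 with $a=\varepsilon/2$ and with $K-2$ or $K-3$ coordinates, whichever number is even. Choose $N$ as in Lemma 1, and then choose $\delta$ small enough for Lemma 2 to apply to both $\zeta_a$ and $\zeta_0$. Put $\mu=\zeta_a^\delta$ and $\nu=\zeta_0^\delta$, adding a one-point factor if needed. Then $D(\mu,\nu)\le2a=\varepsilon$ and $\mu(g)=\nu(g)$. By the two lemmas, all three ratios are at least a universal multiple of $\varepsilon^2K^2$. ∎

## 4 Discussion

The closest earlier results are the one-sweep inequalities of [1, 4]. General perturbation theory gives bounds that are uniform in time, but with constants that depend on a rate of convergence; see for example [17]. Lin, Smith and Zhao [14] obtain sharper bounds on the stationary error of perturbed Gibbs samplers under spatial mixing or entropy factorization. Theorem 1 concerns the transient laws and uses no such property. The comparisons between deterministic and random scans in [5, 9, 13] can be combined with [11] to compare two targets, but this route loses a power of $K$ however small $\varepsilon$ is.

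Ding and Peres [8] and Hermon and Peres [10] showed that total variation mixing times of random walks on graphs are sensitive to changes in the edge weights. Their chains are reversible, and their relaxation times remain stable. Theorem 2 concerns the relaxation time itself, and its example relies on the cyclic order of the updates.

Several of our ingredients have precedents. The bound $\varepsilon\sqrt{Kk}$ is the usual information bound on path space; compare [6]. Lemma 5 below is an analogue for Gibbs sweeps of the uncertainty relation for state observables of continuous-time processes in [12]. Estimate (5) is a quantitative form of the known Ritt property of products of orthogonal projections [2, 7]. Slowly rotating projections were used as extremal examples in [9, 15]. The mechanism of Example 2 is a discrete form of Taylor dispersion [18], and Lemma 2 is an instance of the familiar relation between capacities and small eigenvalues [3].

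Our lower bounds are worst-case statements. The examples use large alphabets and interactions among all coordinates, and the chains of Theorem 2(b) mix slowly. Smaller constants may hold for log-concave targets or for sparse graphical models. We also note that Theorem 2(a) concerns only the relaxation time: for mixing times and asymptotic variances we have proved the lower bound alone.

## A Appendix to Section 2

We keep the notation of Section 2.2. Unless stated otherwise, sums run over $0\le\ell<k$ and $1\le j\le K$. For bounded $g\ge0$, put
$$H(g)=\mu(g\log g),\qquad\Omega(g)=\max_{0\le j\le K}\sqrt{g^{(j)}}-\min_{0\le j\le K}\sqrt{g^{(j)}}.$$
We also write
$$m_\ell=\min_{0\le j\le K}u_\ell^{(j)},\qquad\phi_\ell=F_{\ell+1}-F_\ell=\sum_j\Delta_{\ell,j}.$$

### A.1 Variation within a sweep

**Lemma 3.** *For square-integrable functions $A_\ell\ge0$ and bounded $g\ge0$,*
$$\sum_{\ell,j}\mu\big(u_\ell^{(j)}\Delta_{\ell,j}^2\big)\le1,\qquad\sum_{\ell,j}\mu\Big(A_\ell\sqrt{u_\ell^{(j)}}\,|\Delta_{\ell,j}|\Big)\le\Big(K\sum_\ell\mu(A_\ell^2)\Big)^{1/2},\tag{7}$$
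$$\mu(\Omega(g)^2)\le K\big(H(g)-H(P^*g)\big),\qquad\sum_\ell\mu(\Omega(u_\ell)^2)\le K\log M.\tag{8}$$

*Proof.* With $\varphi=\Pi_{j+1}\cdots\Pi_KF_{\ell+1}$, we have
$$\mu\big(u_\ell^{(j)}\Delta_{\ell,j}^2\big)=\mu\big(u_\ell^{(j)}\varphi^2\big)-\mu\big(u_\ell^{(j-1)}(\Pi_j\varphi)^2\big).$$
These terms telescope to at most $\mu(u_kf^2)\le1$. Cauchy–Schwarz gives the second part of (7).

The inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ gives
$$\mu\Big(\big(\sqrt{g^{(j)}}-\sqrt{g^{(j-1)}}\big)^2\Big)\le H(g^{(j-1)})-H(g^{(j)}).$$
Cauchy–Schwarz over $j$ proves the first part of (8). The second follows because $H(u)\le\log M$ and $H(u_k)\ge0$. ∎

Let $(X_\ell)$ be the chain with kernel $P$ and initial law $\rho$. The next lemma shows that, along its path, $m_\ell$ is comparable to $u_\ell$ for a positive fraction of the sweeps, with high probability.

**Lemma 4.** *Suppose that $u$ is bounded away from zero, and let $\gamma_\ell=\sqrt{m_\ell/u_\ell}$. Then*
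$$\mathbb P\Big(\sum_\ell\gamma_\ell(X_\ell)<k/4\Big)\le M^{1/4}e^{-k/(24K)}.$$

*Proof.* Fix $\ell$ and a bounded $g\ge0$. For $0\le j\le K$, put
$$\psi_j=(u_\ell^{(j)})^{1/4},\qquad s_j=g^{(j)}/\psi_j^2,\qquad G_j=\mu(s_j^2\psi_j^2).$$
For $j\ge1$ the function $s_j$ does not depend on $x_j$, so $\mu(\psi_{j-1}^2s_{j-1}s_j)=G_j$. Expanding the square then gives
$$G_{j-1}-G_j=\mu\big(\psi_{j-1}^2(s_j-s_{j-1})^2\big)+\mu\big(s_j^2(\psi_j^2-\psi_{j-1}^2)\big).$$
Since $\Pi_j\psi_{j-1}^4=\psi_j^4$,
$$\Pi_j(\psi_j^2-\psi_{j-1}^2)=\frac{\Pi_j[(\psi_j^2-\psi_{j-1}^2)^2]}{2\psi_j^2}\ge\tfrac12\Pi_j[(\psi_j-\psi_{j-1})^2].$$
Put $D_j=\psi_{j-1}|s_j-s_{j-1}|+s_j|\psi_j-\psi_{j-1}|$. Using $(s+t)^2\le3(s^2+t^2/2)$, we obtain $\mu(D_j^2)\le3(G_{j-1}-G_j)$.

At each point of $\mathsf X$, the sequence $s_j(\psi_j-m_\ell^{1/4})$ vanishes for some $j$, and its increments are bounded in absolute value by the $D_j$. Its initial term is therefore at most $\sum_jD_j$. With $\beta_\ell=(1-\sqrt{\gamma_\ell})^2$, this yields
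$$\mu\big(g^2u_\ell^{-1/2}\beta_\ell\big)\le3K(G_0-G_K),$$
and hence
$$\mu\big((P^*g)^2u_{\ell+1}^{-1/2}\big)\le\mu\big(g^2u_\ell^{-1/2}e^{-\beta_\ell/(3K)}\big).$$

Define $g_0=u$ and $g_{\ell+1}=P^*(g_\ell e^{\beta_\ell/(6K)})$. By the last inequality, $\mu(g_\ell^2u_\ell^{-1/2})$ is nonincreasing in $\ell$. It starts at $\mu(u^{3/2})\le\sqrt M$. Therefore
$$\mathbb E\exp\Big(\frac1{6K}\sum_\ell\beta_\ell(X_\ell)\Big)=\mu(g_k)\le\mu(g_k^2u_k^{-1/2})^{1/2}\,\mu(u_k^{1/2})^{1/2}\le M^{1/4}.$$
As $\beta_\ell+\gamma_\ell\ge1/2$, Markov's inequality completes the proof. ∎

### A.2 Variation between sweeps

**Lemma 5.** *Let $L_0=7+\log M$. If $k\ge12KL_0$, then $\mu(|u_k-u_{k-1}|)\le36K\sqrt{L_0}/k$.*

*Proof.* Replacing $u$ by $(1-t)u+t$ and letting $t\to0$, we may assume that $u$ is bounded away from zero. We must bound $\mu(u\phi_0)=\mu((u_{k-1}-u_k)f)$. To do so, we remove a little of the mass of $u$ in each sweep and estimate the contribution of each piece in that sweep.

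Let $\eta=4/k$, and define
$$U_0=u,\qquad V_\ell=\big(\sqrt{U_\ell}-\eta\sqrt{m_\ell}\big)_+^2,\qquad U_{\ell+1}=P^*V_\ell.$$
Then $0\le V_\ell\le U_\ell\le u_\ell$, and
$$U_\ell-V_\ell=2\eta\sqrt{V_\ell m_\ell}+\min(U_\ell,\eta^2m_\ell).$$
Since $\phi_\ell=P\phi_{\ell+1}$ for $\ell\le k-2$, we have $\mu(u\phi_0)=\sum_\ell\mu((U_\ell-V_\ell)\phi_\ell)+\mu(V_{k-1}\phi_{k-1})$. As $|\phi_\ell|\le2$,
$$|\mu(u\phi_0)|\le2\eta\sum_\ell\big|\mu\big(\sqrt{V_\ell m_\ell}\,\phi_\ell\big)\big|+2k\eta^2+2\mu(V_{k-1}).\tag{9}$$

*The mass removed.* We have $U_\ell-V_\ell\le2\eta\sqrt{U_\ell m_\ell}$ and $\sqrt t\log(1/t)\le2/e$. Thus
$$H(V_\ell)-H(U_\ell)\le\mu\big((U_\ell-V_\ell)\log(1/U_\ell)\big)\le4\eta/e.$$
Since $H(U_k)\ge-1/e$, (8) gives
$$\sum_\ell\mu(\Omega(V_\ell)^2)\le K(\log M+17/e)\le KL_0.$$
The function $(V_\ell^{(j)}u_\ell^{(j)})^{1/2}$ is orthogonal to $\Delta_{\ell,j}$. Both $m_\ell$ and $V_\ell^{(j)}$ are at most $u_\ell^{(j)}$, so
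$$\Big|\sqrt{V_\ell m_\ell}-\sqrt{V_\ell^{(j)}u_\ell^{(j)}}\Big|\le\sqrt{u_\ell^{(j)}}\,\big(\Omega(V_\ell)+\Omega(u_\ell)\big).$$
By (7) and (8), the sum over $\ell$ in (9) is at most $2K\sqrt{L_0}$.

*The mass remaining.* Let $\xi_\ell=(1-\eta\sum_{i<\ell}\gamma_i(X_i))_+$. We show by induction that
$$(U_\ell/u_\ell)(X_\ell)\le\mathbb E[\xi_\ell^2\mid X_\ell].$$
This holds for $\ell=0$. If it holds for $\ell$, then $\xi_\ell\le\xi_{\ell+1}+\eta\gamma_\ell(X_\ell)$ and the conditional Minkowski inequality give
$$(V_\ell/u_\ell)(X_\ell)\le\mathbb E[\xi_{\ell+1}^2\mid X_\ell].$$
Now condition on $X_{\ell+1}$. The left side becomes $(U_{\ell+1}/u_{\ell+1})(X_{\ell+1})$. By the Markov property, the right side becomes $\mathbb E[\xi_{\ell+1}^2\mid X_{\ell+1}]$. This completes the induction.

By Lemma 4 and the assumption on $k$,
$$\mu(V_{k-1})\le\mathbb E\xi_k^2\le M^{1/4}e^{-k/(24K)}\le e^{-k/(48K)}\le18K/k.$$
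The right side of (9) is therefore at most $(16K\sqrt{L_0}+32+36K)/k\le36K\sqrt{L_0}/k$. ∎

We will use the following consequence. Let $0\le g\le M$ and $\mu(g)\le\delta\le1$, and put $L_\delta=8+\log(M/\delta)$. Then
$$\mu\big(g\,|P^rf-P^{r-1}f|\big)\le\frac{72\,\delta K\sqrt{L_\delta}}r\qquad\text{for }r\ge12KL_\delta.\tag{10}$$
To see this, split $g=g_++g_-$ according to the sign of $P^rf-P^{r-1}f$. Apply Lemma 5 to the two probability densities $g_\pm/\delta+1-\mu(g_\pm)/\delta$, which are bounded by $2M/\delta$. The added constants contribute nothing, because $\mu$ is invariant.

### A.3 Proof of Proposition 2

By Cauchy–Schwarz and (7), any $n$ of the terms of $W$ have total $L^1(\mu)$ norm at most $\sqrt n$. This proves the bound $\sqrt{Kk}$.

Let $L=8+\log M$ and $N=\lceil12KL\rceil\le13KL$. If $k\le2N$, the first bound implies the second. Otherwise put $p=k-N$ and $q=\lfloor k/2\rfloor$, so that $N\le q<p$, and write
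$$W=\sum_{\ell\ge p,\,j}u_\ell^{(j)}\Delta_{\ell,j}+\sum_{\ell<p,\,j}(u_\ell^{(j)}-m_\ell)\Delta_{\ell,j}-\sum_{\ell<p}(u_\ell-m_\ell)\phi_\ell+\sum_{\ell<q}u_\ell\phi_\ell+\sum_{q\le\ell<p}u_\ell\phi_\ell.$$
We bound the five sums in $L^1(\mu)$.

The first sum has $KN$ terms, so it contributes at most $4K\sqrt L$.

For the second, $u_\ell^{(j)}-m_\ell\le2(u_\ell^{(j)})^{1/2}\Omega(u_\ell)$. By (7) and (8), it contributes at most $2K\sqrt L$.

For the third, apply (10) with $g=u_\ell-m_\ell$, $r=k-\ell>N$ and $\delta=\max\{\mu(g),N/r\}$. Then $\delta\le2\|\Omega(u_\ell)\|_\mu+N/r$, and
$$L_\delta\le L+\log(r/N)\le L\sqrt{r/N}.$$
In particular $r\ge12KL_\delta$, as (10) requires. By Cauchy–Schwarz and (8), the contribution is at most
$$72K\sqrt L\sum_{r=N+1}^k\Big(2\|\Omega(u_{k-r})\|_\mu+\frac Nr\Big)N^{-1/4}r^{-3/4}\le72K\sqrt L\Big(\sqrt{\frac{8KL}N}+\frac43\Big)\le155K\sqrt L.$$

The fourth sum has at most $k/2$ terms, each with $k-\ell>k/2>N$. By (10) with $\delta=1$, it contributes at most $72K\sqrt L$.

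Summation by parts turns the fifth sum into
$$u_{p-1}F_p-u_qF_q-\sum_{q<\ell<p}(u_\ell-u_{\ell-1})F_\ell.$$
The last sum has at most $k/2$ terms, each with $\ell>k/2>N$. By Lemma 5, the contribution is at most $2+36K\sqrt L\le37K\sqrt L$.

The five bounds add up to $270K\sqrt L$. ∎

## B Appendix to Section 3

*Proof of Lemma 2.* Let $Q_\delta$ be the Gibbs kernel of $\zeta^\delta$. The states have weights of three orders. Those in $A_+\cup A_-$ have order $1$. Those in the support of $\zeta$, which we call the bridge, have order $\delta$. All others have order $\delta^2$. As $\delta\to0$, the kernel $Q_\delta$ converges to a kernel $Q_0$ in which each update chooses only among the available states of the largest order.

*The limiting chain.* No change of a single coordinate joins $A_+$ to $A_-$, so both sets are closed under $Q_0$. On each of them, $Q_0^2$ has positive entries: the first sweep can set $\beta=\alpha$, after which $x$ is unconstrained.

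From the bridge, the chain follows $P_\zeta$ until a sweep of $x$ ends in $E_+$ or $E_-$, and it then enters $A_+$ or $A_-$ accordingly. From a state of order $\delta^2$, it reaches a heavier state within one sweep with positive probability. Indeed, until that happens its updates are uniform, so they can follow the coordinates of a fixed point of $A_+$.

Thus $A_+$ and $A_-$ are the only recurrent classes, and both are aperiodic. The eigenvalue $1$ of $Q_0$ has multiplicity two, and all other eigenvalues lie strictly inside the unit disc. Let $\varphi$ be the probability of absorption in $A_+$ minus that of absorption in $A_-$, as a function of the initial state.

*The slow eigenvalue.* For $\delta>0$ the matrix $Q_\delta$ is positive, so its eigenvalue $1$ is simple. By continuity of eigenvalues and spectral projections, for small $\delta$ it has exactly one other eigenvalue $1-\gamma_\delta$ near $1$. This eigenvalue is real, $\gamma_\delta\to0$, and
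$$Q_\delta^k=1\otimes\zeta^\delta+(1-\gamma_\delta)^kS_\delta+O(\kappa^k),\qquad S_\delta\to\varphi\otimes\tfrac12(\upsilon_+-\upsilon_-).$$
Here $\kappa<1$, and the error term is uniform in small $\delta$. It follows that
$$\max_x\|Q_\delta^k(x,\cdot)-\zeta^\delta\|_{\rm tv}=(1+o(1))(1-\gamma_\delta)^k+O(\kappa^k),$$
so $t_{\rm mix}(\zeta^\delta)\sim(\log2)/\gamma_\delta$. Since $\zeta^\delta(gS_\delta g)\to1/4$, summing covariances gives $\sigma^2_{\zeta^\delta}(g)\sim1/(2\gamma_\delta)$.

The norm of $Q_\delta^k-1\otimes\zeta^\delta$ on $L^2(\zeta^\delta)$ is at least $(1-\gamma_\delta)^k$. By interpolation between $L^1$ and $L^\infty$, its square is at most $2\max_x\|Q_\delta^k(x,\cdot)-\zeta^\delta\|_{\rm tv}$. Hence
$$\log2-o(1)\le\gamma_\delta T(\zeta^\delta)\le\log8+o(1).$$

*Its size.* It remains to show that $\gamma_\delta\sim2\delta\operatorname{cap}(\zeta)$. The eigenfunction $\varphi_\delta=2S_\delta g$ converges to $\varphi$. If $\Xi_0,\Xi_1$ are consecutive states of the stationary chain, then
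$$\gamma_\delta\,\zeta^\delta(g\varphi_\delta)=\mathbb E\big[(g(\Xi_0)-g(\Xi_1))(1-\varphi_\delta(\Xi_1))\big].\tag{11}$$
The left side is asymptotic to $\gamma_\delta/2$.

By stationarity, the sweep visits a state of order $\delta^2$ with probability $O(\delta^2)$. Outside this event, $g$ changes only if the update of $\alpha$ moves between $(x,1,0)$ and $(x,0,0)$ for some $x\in E_+$. Each direction has probability $(1+o(1))\,\delta\zeta(x)/2$.

After a move to $(x,1,0)$ we have $\Xi_1\in A_+$, where $1-\varphi_\delta=o(1)$. After a move to $(x,0,0)$ we have $\Xi_1=(x,0,0)$, where $1-\varphi_\delta\to2\,\mathbb P_x(\tau_-<\tau_+)$. The right side of (11) is therefore $\delta\operatorname{cap}(\zeta)+o(\delta)$, which completes the proof. ∎
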